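\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Generic Convergence and Smoothed Complexity of the\\ Alternating Projection Method for Nonconvex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take any two closed semi-algebraic sets, intersecting or not. We prove that, after almost every translation of one of them, every bounded sequence of alternating projections has finite length and converges to a critical point. This holds from every starting point and for every choice among multiple projections, with no regularity, three-point or contraction hypothesis. After almost every rigid motion the convergence is linear. We also determine the smoothed complexity of the method. If one of two sets in the unit ball undergoes a random rigid motion of size $\sigma$, the expected number of iterations that decrease the squared distance by more than $\eps$, from the worst starting point, is $O(\sigma^{-2}\log^2(1/\eps))$. The constant depends only on the dimension and on the number and degrees of the defining polynomials, and two segments in the plane attain this order. Without a perturbation the method can fail to converge even when every projection it computes is unique. The analysis also covers two-block alternating minimization. Finally, it shows that the standard algorithm for designing equiangular tight frames converges from every initial matrix once its constraints are slightly randomized.
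\end{abstract}

\section{Introduction}

Let $X,Y\subset\R^n$ be nonempty and closed. A closest pair of points solves
\begin{equation}\label{eq:problem}
\min_{x\in X,\ y\in Y}\ \|x-y\|^2 .
\end{equation}
The \emph{alternating projection method} starts from some $y_0\in Y$ and repeats
\begin{equation}\label{eq:ap}
x_{k+1}\in\calP_X(y_k),\qquad y_{k+1}\in\calP_Y(x_{k+1}),
\end{equation}
where $\calP_X(y)$ is the set of points of $X$ nearest to $y$.

In frame design, and in recovery from noisy data, the sets are nonconvex and usually disjoint, and no good starting point is known. The method is used anyway, and it tends to converge. Existing theory explains this under geometric hypotheses that must hold along the iterates or at their unknown limit. We show that for semi-algebraic sets no such hypothesis is needed outside a null set of relative positions. We also find how many iterations are needed when the relative position is slightly random.

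\subsection{Previous related work}

Most nonconvex results are local and concern a common point of the sets. Lewis, Luke and Malick \cite{LLM} proved linear convergence near a transversal intersection when one set is super-regular. Drusvyatskiy, Ioffe and Lewis \cite{DIL} removed the regularity assumption. They also showed that two semi-algebraic sets are transversal after almost every translation \cite[Theorem 7.1]{DIL}. This is the closest predecessor of our results. It says nothing about sequences for which $\|x_k-y_k\|$ has a positive limit. Noll and Rondepierre \cite{NR} treated tangential intersections under H\"older regularity. For general closed sets the cluster points can form a continuum \cite{BN}.

For sets that need not intersect, Zhu and Li \cite{ZL} proved convergence from the Kurdyka--\L ojasiewicz (KL) inequality, assuming a three-point property for one set and a local contraction property for the other. They asked how the KL exponent could be determined for nonconvex sets, perhaps through transversality, and whether their analysis extends to general alternating minimization. Noll \cite{Noll} obtained convergence of one of the two sequences under a form of H\"older regularity at a positive gap. Luke, Thao and Tam \cite{LTT} proved local linear convergence for inconsistent problems under regularity and subtransversality conditions. Adding proximal terms also gives convergence \cite{ABRS}, but for a different algorithm.

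A generic linear tilt of a semi-algebraic function has finitely many critical points, all nondegenerate \cite{DILgen}. The qualitative part of our Theorem~\ref{thm:am} is close to this result. Translations are different: they provide $n$ parameters for $2n$ variables, and degenerate critical points can survive them (Remark~\ref{rem:slow}). Smoothed complexity was introduced by Spielman and Teng \cite{ST}. We know of no earlier bound of this kind for \eqref{eq:ap} on general nonconvex sets.

\subsection{Outline and our contributions}

The main results are the following.
\begin{itemize}
\item After almost every translation of $Y$, every bounded sequence \eqref{eq:ap} has finite length and converges to a critical point (Theorem~\ref{thm:conv}). The exceptional translations cannot be dispensed with (Remark~\ref{rem:cycle}).
\item After almost every rigid motion the convergence is linear. The smoothed number of iterations is $O(\sigma^{-2}\log^2(1/\eps))$, and this order is attained (Theorem~\ref{thm:rate}). For two-block alternating minimization with a random tilt, the bound is $O(\sigma^{-1}\log(1/\eps))$ (Theorem~\ref{thm:am}).
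\item In Section~\ref{sec:frames} we prove that the algorithm of Tropp et al.\ \cite{TDHS} for equiangular tight frames converges from every initialization after an arbitrarily small random change of its constraints. The guarantees in \cite{TDHS,ZL} need an iterate that is already nearly feasible.
\end{itemize}

Two estimates carry the proofs. Lemma~\ref{lem:kappa} is a transversality inequality that remains meaningful for disjoint sets, and it replaces both hypotheses of \cite{ZL}. Lemma~\ref{lem:expected} bounds the expected measure of the set of nearly critical values.

Several tools come from earlier work. Passing from a small decrease to a nearby point of small slope is the Ekeland-type argument of \cite{DIL}. The curve of smallest slopes in Lemma~\ref{lem:count} is due to Kurdyka and to D'Acunto and Kurdyka \cite{K,DK}. Lemma~\ref{lem:log} is a one-variable estimate of the kind used by Parusi\'nski \cite{P}, and Lemma~\ref{lem:kappa} is a quantitative relative of the generic $w_f$ condition \cite{KP}. Measuring nearly critical values goes back to Yomdin; see \cite{YC}. The quadratic bound \eqref{eq:kinematic} was suggested by the kinematic formula of integral geometry.

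\section{Convergence analysis for the alternating projection method}

We first fix terminology. Norms are Euclidean, and $|S|$ is the Lebesgue measure of $S\subset\R$.

\begin{defi}
A set is \emph{semi-algebraic of complexity at most $D$} if membership in it is determined by the signs of at most $D$ polynomials of degree at most $D$. The complexity of a map is that of its graph.
\end{defi}

In a given dimension, these sets belong to finitely many semi-algebraic families. The following standard facts \cite{BCR,vdD} therefore hold with bounds that do not depend on the coefficients.
\begin{itemize}
\item[(S1)] A set defined by a fixed first-order formula from sets of bounded complexity has bounded complexity, whatever real constants occur in the formula. A set-valued map of bounded complexity with nonempty values has a selection of bounded complexity.
\item[(S2)] A subset of $\R$ of bounded complexity consists of boundedly many points and intervals. Apart from boundedly many points, the domain $S\subset\R$ of a function $\varphi$ of bounded complexity splits into boundedly many open intervals on which $\varphi$ is $C^1$ and monotone. Hence $\int_S|\varphi'|\le C|\varphi(S)|$. A semi-algebraic function of $\gamma>0$ either vanishes for small $\gamma$ or is asymptotic to a nonzero multiple of a power of $\gamma$ as $\gamma\to0$.
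\item[(S3)] A semi-algebraic set is a finite union of semi-algebraic $C^1$ manifolds. Semi-algebraic maps do not increase dimension. After a semi-algebraic null set is removed, the domain of such a map is open and the map is $C^1$, with complexity still bounded.
\end{itemize}

All our problems fit into the following setting.

\begin{assum}\label{as}
The sets $X\subset\R^{n_1}$ and $Y\subset\R^{n_2}$ are nonempty and compact, and $Z=X\times Y$ lies in the ball of radius $M\ge1$ about the origin. The function $F(z,t)$ is $C^1$ on $\R^{n_1+n_2}\times\R^d$. Both sets and $F$ are semi-algebraic of complexity at most $D$. For each $t\in[-1,1]^d$, the map $z\mapsto(\nabla_zF,\nabla_tF)$ is bounded by $M$ and $M$-Lipschitz on that ball. The parameter $t$ is uniformly distributed on $Q=[-\sigma,\sigma]^d$, where $0<\sigma\le1$.
\end{assum}

This assumption is in force in the lemmas of this section. The letters $C,c$ denote positive constants that depend only on $n_1,n_2,d,D,M$ and may change from line to line. We omit $t$ from the notation when it is fixed. A \emph{run} is any sequence with $y_0\in Y$ and
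\[
x_{k+1}\in\argmin_{x\in X}F(x,y_k),\qquad y_{k+1}\in\argmin_{y\in Y}F(x_{k+1},y).
\]
We use three models.
\begin{itemize}
\item[(T)] \emph{Translation:} $F=\|x-y-t\|^2$, with $d=n$.
\item[(R)] \emph{Rigid motion:} $F=\|x-Ry-b\|^2$, where $n\ge2$ and $R=(I+A)(I-A)^{-1}$ with $A$ skew-symmetric. The parameter $t$ consists of $b$ and the entries of $A$ below the diagonal, so $d=n(n+1)/2$.
\item[(L)] \emph{Linear tilt:} $F=g(z)-\langle t,z\rangle$, with $d=n_1+n_2$.
\end{itemize}
In (T) and (R) we take $X$ and $Y$ in the unit ball of $\R^n$, so $M$ depends only on $n$. Runs then correspond exactly to sequences \eqref{eq:ap} for $X$ and the moved set $Y+t$ or $RY+b$.

\begin{defi}
The Fr\'echet normal cone $\widehat N_Z(z)$ consists of the vectors $w$ with $\langle w,z'-z\rangle\le o(\|z'-z\|)$ as $z'\to z$ in $Z$. The \emph{slope} at $z\in Z$ and the set of \emph{$\gamma$-critical values} are
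\[
s(z)=\dist\big(0,\nabla_zF(z)+\widehat N_Z(z)\big),\qquad V(\gamma)=\{F(z):z\in Z,\ s(z)\le\gamma\}.
\]
\end{defi}

The cone $\widehat N_Z(z)$ is closed and equals $\widehat N_X(x)\times\widehat N_Y(y)$. It is orthogonal to the velocity $\dot z$ of any curve in $Z$ that is defined on an open interval and is differentiable as it passes through $z$. For such a curve,
\begin{equation}\label{eq:curve}
|\langle\nabla_zF(z),\dot z\rangle|\le s(z)\,\|\dot z\|.
\end{equation}
The same orthogonality and (S3) show that the pairs (point, Fr\'echet normal) of a semi-algebraic subset of $\R^n$ form a set of dimension at most $n$. For unit normals the dimension is at most $n-1$.

Our measure of running time is
\[
T_\eps(t)=\sup_{\text{runs}}\ \#\{k\ge1:\ F(x_k,y_k)-F(x_{k+1},y_{k+1})>\eps\}.
\]
The run may be chosen with knowledge of $t$. The function $T_\eps$ is measurable, since each of its superlevel sets is a countable union of semi-algebraic sets.

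\begin{remark}[Some perturbation is necessary]\label{rem:cycle}
In $\mathbb C\times\R$ put $u_j=\mathrm i^j$ and $p_j=u_j/(1+\mathrm i)$, with $j$ taken modulo $4$. Then $p_j-p_{j-1}=u_j$. Let $\Gamma_j$ be the arc $\omega_j(\tau)=(p_j+\tau^2u_j,\tau)$, $0\le\tau\le1$. Take $X=\Gamma_0\cup\Gamma_2$ and $Y=\Gamma_1\cup\Gamma_3$. Since $u_j\perp u_{j+1}$,
\[
\|\omega_{j+1}(\tau')-\omega_j(\tau)\|^2=(1+\tau'^2)^2+\tau^4+(\tau-\tau')^2 .
\]
The squared distance from $\omega_j(\tau)$ to $\Gamma_{j+1}$ is thus at most $1+\tau^2+\tau^4$. Its squared distance to $\Gamma_{j-1}$ is at least $1+2\tau^2+\tau^4$. For $\tau>0$ the projection onto the other set is therefore the single point $\omega_{j+1}(\tau')$ with $3\tau'+2\tau'^3=\tau$, and $0<\tau'<\tau/3$. From all but two starting points in $Y$, the iterates circle the square forever. Every projection is unique, and neither $\{x_k\}$ nor $\{y_k\}$ converges.
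\end{remark}

\begin{remark}[Translations do not give a linear rate]\label{rem:slow}
Let $X=\{(u,u^4):|u|\le1\}$ and $Y=[-2,2]\times\{-1\}$. Translate $Y$ by any $t\in[-\frac12,\frac12]^2$ and put $h=1-t_2$. From $u_0\in(0,1]$, the abscissas of the iterates satisfy $u_k=u_{k+1}+4u_{k+1}^3(h+u_{k+1}^4)$. Hence $u_k\sim(8hk)^{-1/2}$.
\end{remark}

\subsection{Proof highlight}

List the half-steps of a run as $z_{2k-1}=(x_k,y_{k-1})$ and $z_{2k}=(x_k,y_k)$ for $k\ge1$, and put
\[
\delta_i=\sqrt{F(z_i)-F(z_{i+1})}.
\]
The proof has three parts.
\begin{enumerate}
\item[(i)] Each $z_i$ is within $\delta_i$ of a point of slope $O(\delta_i)$. This gives $\sum_i\delta_i\le C$ for every $t$.
\item[(ii)] For most $t$, two points with small slopes and close values have close residuals $x-y$. A half-step changes only one block, so its length equals the change in the residual. This bounds its length by a multiple of $\delta_i+\delta_{i+1}$.
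\item[(iii)] The number of indices with $\delta_i\approx\gamma$ is controlled by $|V(C\gamma)|/\gamma^2$. We estimate the expectation of this quantity.
\end{enumerate}

\subsection{Convergence of the objective values}

This subsection holds for every $t\in[-1,1]^d$. Put $M_1=M+2$.

\begin{lem}\label{lem:shadow}
For each $i\ge1$ there is $\hat z_i\in Z$ with
\[
\|\hat z_i-z_i\|\le\delta_i,\qquad F(z_{i+1})\le F(\hat z_i)\le F(z_i),\qquad s(\hat z_i)\le M_1\delta_i .
\]
\end{lem}

\begin{proof}
By symmetry suppose that $z_i=(x,y)$, where $y$ minimizes $F(x,\cdot)$, and that the next half-step updates $x$. Let $\hat x$ minimize $F(\cdot,y)+\|\cdot-x\|^2$ over $X$, and put $\hat z_i=(\hat x,y)$. Then
\[
F(z_{i+1})\le F(\hat z_i)\le F(z_i)-\|\hat x-x\|^2,
\]
which gives the first two claims. The optimality conditions for $\hat x$ and $y$ are
\[
-\nabla_xF(\hat z_i)-2(\hat x-x)\in\widehat N_X(\hat x),\qquad -\nabla_yF(z_i)\in\widehat N_Y(y).
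\]
Hence $s(\hat z_i)\le2\|\hat x-x\|+\|\nabla_yF(\hat z_i)-\nabla_yF(z_i)\|\le M_1\delta_i$.
\end{proof}

In particular, in every run some $(x_k,y_k)$ with $k\le T_\eps+1$ is within $\sqrt\eps$ of a point of slope at most $M_1\sqrt\eps$.

For $r\in F(Z)$ let $m(r)=\inf\{s(z):z\in Z,\ F(z)=r\}$.

\begin{lem}\label{lem:count}
The following hold for every run and every $\gamma>0$.
\begin{enumerate}
\item[(i)] $\#\{i:\gamma/2<\delta_i\le\gamma\}\le C\big(1+\gamma^{-2}|V(M_1\gamma)|\big)$.
\item[(ii)] $\int_{F(Z)}dr/m(r)\le C$. In particular $|V(\gamma)|\le C\gamma$.
\item[(iii)] $\sum_i\delta_i\le C$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The intervals $[F(z_{i+1}),F(z_i)]$ have disjoint interiors. Those being counted have length in $(\gamma^2/4,\gamma^2]$ and meet $V(M_1\gamma)$, by Lemma~\ref{lem:shadow}. They lie in the $\gamma^2$-neighborhood of $V(M_1\gamma)$. By (S1) and (S2), this neighborhood has measure at most $|V(M_1\gamma)|+C\gamma^2$.

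(ii) Fix $\eta>0$. By (S1), select $z(r)\in Z$ with $F(z(r))=r$ and $s(z(r))\le m(r)+\eta$, with complexity bounded independently of $\eta$. Differentiating and using \eqref{eq:curve} gives $1\le(m(r)+\eta)\|\dot z(r)\|$ for all but finitely many $r$. Applying (S2) to each coordinate gives $\int\|\dot z\|\le C$. Now let $\eta\to0$.

(iii) The function $F$ varies by at most $2M^2$ on $Z$. So $\delta_i\le2^{-j_0}$ for an integer $j_0$ depending only on $M$. By (i),
\[
\sum_i\delta_i\le C\sum_{j\ge j_0}\big(2^{-j}+2^j|V(M_12^{-j})|\big)\le C+C\int_{F(Z)}\ \sum_{j:\,2^j\le M_1/m(r)}2^j\,dr .
\]
The inner sum is at most $2M_1/m(r)$, so (ii) finishes the proof.
\end{proof}

Part (iii) gives the worst-case bound $T_\eps\le C\eps^{-1/2}$. It does not bound the lengths of the steps, as Remark~\ref{rem:cycle} shows.

\subsection{Convergence to a critical point}

We need a uniform bound on logarithmic derivatives.

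\begin{lem}\label{lem:log}
Let $\varphi$ be a real function of bounded complexity on a subset of $\R$, and let $\lambda>0$. Outside a set of measure at most $C/\lambda$, every point of the domain is an interior point at which $\varphi$ is differentiable and $|\varphi'|\le\lambda|\varphi|$.
\end{lem}

\begin{proof}
By (S2), it suffices to consider points near which $\varphi$ is $C^1$ and nonzero. The graph has empty interior, so it lies in the zero set of a nonzero polynomial in $(\tau,w)$ of bounded degree. Let $P$ be the product of its distinct irreducible factors other than $w$. Then $P(\tau,\varphi(\tau))=0$ whenever $\varphi(\tau)\ne0$. If $P$ does not involve $w$, there are only finitely many such $\tau$ and we are done.

Otherwise consider $P(\tau,0)$ together with the leading coefficient and the discriminant of $P$ with respect to $w$. These are nonzero polynomials in $\tau$, and they have at most $C$ complex zeros in total. Let $\tau_0$ be a point under consideration at distance at least $h$ from these zeros. On the complex disc $|\tau-\tau_0|<h$, the roots of $P(\tau,\cdot)$ are holomorphic, nowhere zero and pairwise distinct. One of them, say $f$, agrees with $\varphi$ near $\tau_0$. We may suppose that $f$ is not constant.

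The function $f$ takes each value $w_0$ at most $\deg P$ times. Otherwise $P(\cdot,w_0)$ would vanish identically, and the constant $w_0$ would be a second root that meets $f$.

By Bloch's theorem \cite[Chapter XII]{Con}, the image of the disc under the holomorphic function $\log f$ contains a disc of radius $c\,h|f'(\tau_0)/f(\tau_0)|$. If this radius exceeded $2\pi\deg P$, the image would contain $\deg P+1$ points congruent modulo $2\pi\mathrm i$, which is impossible. Thus $|\varphi'(\tau_0)|\le(C/h)|\varphi(\tau_0)|$. Take $h=C/\lambda$. The excluded points have measure at most $Ch$.
\end{proof}

Let $\kappa(t)\in[1,\infty]$ be the least $\kappa\ge1$ such that
\begin{equation}\label{eq:kappa}
\|\nabla_tF(z)-\nabla_tF(z')\|\le\kappa\,\big(s(z)+s(z')+|F(z)-F(z')|\big)\qquad\text{for all }z,z'\in Z,
\end{equation}
with $\kappa(t)=\infty$ if there is none.

In model (T) we have $\nabla_tF=-2v$, where $v=x-y-t$ is the residual. If the sets intersect, take $z'$ with zero residual. Then \eqref{eq:kappa} gives $s(z)\ge\|v\|/\kappa$ whenever $\|v\|\le1/\kappa$, which is a form of the intrinsic transversality of \cite{DIL}. Inequality \eqref{eq:kappa} extends that property to all gaps.

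\begin{lem}\label{lem:kappa}
For every $K\ge1$ we have $\Prob(\kappa(t)>K)\le C/(\sigma K)$. In particular $\kappa(t)<\infty$ for almost every $t\in[-1,1]^d$.
\end{lem}

\begin{proof}
If $\kappa(t)>K$, there are an index $\ell$ and points $z,z'\in Z$ with
\begin{equation}\label{eq:bad}
|\partial_{t_\ell}F(z)-\partial_{t_\ell}F(z')|>\frac K{\sqrt d}\big(s(z)+s(z')+|F(z)-F(z')|\big).
\end{equation}
Fix $\ell$ and all coordinates of $t$ other than $\tau=t_\ell$. Let $B\subset[-\sigma,\sigma]$ be the set of $\tau$ for which such a pair exists. By (S1), select a pair $z(\tau),z'(\tau)$ of bounded complexity on $B$. Put
\[
\varphi(\tau)=F(z(\tau),t)-F(z'(\tau),t).
\]
Apply Lemma~\ref{lem:log} with $\lambda=K/(M\sqrt d)$ to $\varphi$ and to each coordinate of $z$ and $z'$. Outside a set of measure $C/K$, we get $|\dot\varphi|\le\lambda|\varphi|$ and $\|\dot z\|,\|\dot z'\|\le\lambda M$. At such a point the chain rule and \eqref{eq:curve} give
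\[
|\partial_{t_\ell}F(z)-\partial_{t_\ell}F(z')|\le|\dot\varphi|+s(z)\|\dot z\|+s(z')\|\dot z'\|\le\lambda M\big(|\varphi|+s(z)+s(z')\big).
\]
This contradicts \eqref{eq:bad}. Hence $|B|\le C/K$. Integrate over the other coordinates and sum over $\ell$.
\end{proof}

\begin{lem}\label{lem:var}
If $\kappa=\kappa(t)$ is finite, every run satisfies
\[
\|\nabla_tF(z_{i+1})-\nabla_tF(z_i)\|\le C\kappa(\delta_i+\delta_{i+1}).
\]
In each of the models (T), (R) and (L), it also satisfies
\begin{equation}\label{eq:step}
\|z_{i+1}-z_i\|\le C\kappa(\delta_i+\delta_{i+1}).
\end{equation}
\end{lem}

\begin{proof}
By Lemma~\ref{lem:shadow}, $|F(\hat z_i)-F(\hat z_{i+1})|\le\delta_i^2+\delta_{i+1}^2\le C(\delta_i+\delta_{i+1})$. Apply \eqref{eq:kappa} to $\hat z_i$ and $\hat z_{i+1}$. Replacing these points by $z_i$ and $z_{i+1}$ changes the left side by at most $M(\delta_i+\delta_{i+1})$. This proves the first inequality.

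In (L) we have $\nabla_tF=-z$. In (R) we have $\nabla_bF=-2v$ with $v=x-Ry-b$. The points $z_i$ and $z_{i+1}$ differ in only one block, so $\|z_{i+1}-z_i\|=\|v(z_{i+1})-v(z_i)\|$. The same argument applies to (T).
\end{proof}

\begin{thm}[Generic convergence]\label{thm:conv}
Let $X,Y\subset\R^n$ be nonempty closed semi-algebraic sets.
\begin{enumerate}
\item[(i)] For almost every $t\in\R^n$, every bounded sequence \eqref{eq:ap} for $X$ and $Y+t$ has finite length
\[
\sum_{k\ge1}\big(\|x_{k+1}-x_k\|+\|y_{k+1}-y_k\|\big).
\]
It converges to a pair with $x^\star\in\calP_X(y^\star)$ and $y^\star\in\calP_{Y+t}(x^\star)$, which is a critical point of \eqref{eq:problem} for these two sets.
\item[(ii)] Suppose that $X$ and $Y$ lie in the unit ball and have complexity at most $D$. Let $t$ be uniform on $[-\sigma,\sigma]^n$, with $0<\sigma\le1$, and let $0<p<1$. With probability at least $1-p$, all these sequences have length at most $C(n,D)/(\sigma p)$.
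\end{enumerate}
\end{thm}

\begin{proof}
In model (T), summing \eqref{eq:step} and using Lemma~\ref{lem:count}(iii) bounds the length of every run by $C\kappa(t)$. Lemma~\ref{lem:kappa} now gives (ii).

For (i), intersect $X$ and $Y$ with the ball of a large integer radius $j$, and rescale by $1/j$. Taking $\sigma=1$, we obtain a null set of $t\in[-j,j]^n$ outside which all sequences for the truncated sets have finite length. Discard the union of these null sets. A bounded sequence for $X$ and $Y+t$ is also a sequence for the truncated sets when $j$ is large, so it has finite length. The limit is a pair of mutual projections because distance functions are continuous. The optimality conditions for these two projections say that the slope at the limit is zero.
\end{proof}

\begin{remark}
If $Y$ is the solution set of a linear system with independent rows, translating $Y$ amounts to changing the right-hand side. By Fubini's theorem, Theorem~\ref{thm:conv}(i) then holds for almost every right-hand side. In sparse or low-rank recovery, measurement noise with a density thus supplies the perturbation.
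\end{remark}

\subsection{Convergence rate}

The next lemma combines a large derivative with a loss of dimension. Each contributes one factor $\alpha$.

\begin{lem}\label{lem:vol}
Let $0<\alpha\le\sigma$ and $1\le q\le d$. Let $B\subset\R\times[-\sigma,\sigma]^q$ be open, with points written $(r,\tau)$. Let $\zeta:B\to[-M,M]$ be $C^1$, and let $\tau':B\to\R^q$. Suppose that $B,\zeta,\tau'$ have bounded complexity, that
\[
|\partial_r\zeta|\ge1/\alpha\quad\text{and}\quad\|\tau'-\tau\|\le\alpha\quad\text{on }B,
\]
and that the image of $(\zeta,\tau')$ has dimension at most $q$. Then $\vol B\le C\alpha^2\sigma^{q-1}$.
\end{lem}

\begin{proof}
Let $B_\tau$ be the slice of $B$ at a fixed $\tau$. By (S2),
\[
|B_\tau|\le\alpha\int_{B_\tau}|\partial_r\zeta|\,dr\le C\alpha\,|\zeta(B_\tau\times\{\tau\})|.
\]
Hence $\vol B\le C\alpha\vol W$, where $W=\{(\zeta(r,\tau),\tau):(r,\tau)\in B\}$.

Let $W_0\subset\R^{q+1}$ be the image of $(\zeta,\tau')$, which has volume zero. For $\ell=1,\dots,q$ put $W_\ell=W_{\ell-1}+[-\alpha,\alpha]e_\ell$, where $e_\ell$ is the direction of $\tau_\ell$. Then $W\subset W_q$. Each $W_\ell$ has bounded complexity and lies in $[-M,M]\times[-3\sigma,3\sigma]^q$. A line parallel to $e_\ell$ meets $W_{\ell-1}$ in at most $C$ points and intervals, so
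\[
\vol W_\ell\le\vol W_{\ell-1}+C\alpha\sigma^{q-1}.
\]
Therefore $\vol W\le C\alpha\sigma^{q-1}$.
\end{proof}

\begin{lem}\label{lem:expected}
For $0<\gamma\le1$ we have
\[
\E|V(\gamma)|\le C\,\frac{\gamma^2}{\sigma^2}\log\frac2\gamma\quad\text{in model (R)},\qquad
\E|V(\gamma)|\le C\,\frac{\gamma^2}{\sigma}\quad\text{in model (L)}.
\]
\end{lem}

\begin{proof}
\emph{Model (R).} Fix $0<\rho\le2+\sqrt n$; no residual is longer than $2+\sqrt n$. Put $\alpha=\gamma/\rho$. We claim that
\begin{equation}\label{eq:kinematic}
\Prob\big(\rho^2\in V(\gamma)\big)\le C\alpha^2/\sigma^2 .
\end{equation}
We may assume $\alpha\le c\sigma$ for a small constant $c$. Let $B\subset Q$ be the event in question. On $B$, select $z(t)=(x,y)$ such that $v=x-Ry-b$ has length $\rho$ and $s(z)\le\gamma$. All selections are made with bounded complexity. After removing a null set, $B$ is open and $z$ is $C^1$.

We first find a large derivative. Differentiate $F(z(t),t)=\rho^2$ with respect to $b_\ell$. By \eqref{eq:curve},
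\[
2|v_\ell|\le\gamma\,\|\partial_{b_\ell}z\| .
\]
Some index $\ell$ has $|v_\ell|\ge\rho/\sqrt n$. Thus $B$ is covered by $2n^2$ open sets, on each of which
\begin{equation}\label{eq:large}
|\partial_{b_\ell}\zeta|>c/\alpha
\end{equation}
for a fixed $\ell$ and a fixed coordinate $\zeta$ of $z$.

Next we find a nearby parameter for which $z$ is exactly critical. Put $u=v/\rho$. Since $\nabla_xF=2v$, $\nabla_yF=-2R^{\mathrm T}v$ and $s(z)\le\gamma$, we can select unit vectors $\nu,\mu$ with
\[
-\nu\in\widehat N_X(x),\qquad \mu\in\widehat N_Y(y),\qquad \|\nu-u\|\le\alpha,\qquad \|R\mu-u\|\le\alpha .
\]
Let $R'$ be $R$ followed by the plane rotation that takes $R\mu$ to $\nu$, and put $b'=x-R'y-\rho\nu$. Then $R'$ and $b'$ are within $C\alpha$ of $R$ and $b$. The matrix $(R+I)^{-1}=(I-A)/2$ is bounded, so $A'=(R'+I)^{-1}(R'-I)$ is defined and is within $C\alpha$ of $A$. This gives a parameter $t'=(b',A')$ with $\|t'-t\|\le C\alpha$.

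Each of the pairs $(x,\nu)$ and $(y,\mu)$ lies in a fixed set of dimension at most $n-1$. Given $\mu$ and $\nu$, the rotations with $R'\mu=\nu$ form a set of dimension $(n-1)(n-2)/2$. As $\rho$ is fixed, $(z,t')$ is a semi-algebraic function of $(x,\nu,y,\mu,R')$. Its image therefore has dimension at most
\[
2(n-1)+\tfrac12(n-1)(n-2)=d-1 .
\]

Apply Lemma~\ref{lem:vol} to each set on which \eqref{eq:large} holds, with $q=d-1$ and with $C\alpha$ in place of $\alpha$. Take $r=b_\ell$, let $\tau$ be the other coordinates of $t$, and let $\tau'$ be the corresponding coordinates of $t'$. We obtain $\vol B\le C\alpha^2\sigma^{d-2}$, which proves \eqref{eq:kinematic}. By Fubini's theorem,
\[
\E|V(\gamma)|\le\int_0^{C}\min\Big\{1,\frac{C\gamma^2}{\sigma^2r}\Big\}\,dr\le C\,\frac{\gamma^2}{\sigma^2}\log\frac2\gamma .
\]

\emph{Model (L).} If $\gamma\ge c\sigma$, the claim follows from Lemma~\ref{lem:count}(ii). Otherwise let $B$ be the set of $(r,t)\in\R\times Q$ with $r\in V(\gamma)$. Select $z(r,t)\in Z$ and $w(r,t)\in\widehat N_Z(z)$ with
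\[
F(z,t)=r,\qquad \|t'-t\|\le\gamma,\qquad\text{where } t'=\nabla g(z)+w .
\]
The pairs $(z,w)$ lie in a set of dimension at most $d$, and hence so do the pairs $(z,t')$. Off a null set, \eqref{eq:curve} gives $1\le\gamma\|\partial_rz\|$. So $B$ is covered, up to a null set, by $d$ open sets on each of which a fixed coordinate $\zeta$ of $z$ has $|\partial_r\zeta|>c/\gamma$. Lemma~\ref{lem:vol} with $q=d$ gives $\vol B\le C\gamma^2\sigma^{d-1}$. Finally, $\E|V(\gamma)|=\vol B/(2\sigma)^d$.
\end{proof}

We say that a sequence \emph{converges linearly} if its distance to the limit is $O(\beta^k)$ for some $\beta<1$.

\begin{lem}\label{lem:linear}
In models (R) and (L), for almost every $t\in[-1,1]^d$, every run converges linearly.
\end{lem}

\begin{proof}
Take $\sigma=1$. By Lemma~\ref{lem:expected} and Fatou's lemma, for almost every $t$ the ratio $|V(\gamma)|/(\gamma^2\log(2/\gamma))$ does not tend to infinity as $\gamma\to0$. For fixed $t$, the function $|V(\gamma)|$ is a finite sum of lengths of intervals with semi-algebraic endpoints, so it is semi-algebraic. By the last part of (S2), there is then a constant $\Lambda=\Lambda(t)$ with
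\begin{equation}\label{eq:quad}
|V(\gamma)|\le\Lambda\gamma^2\quad\text{for all small }\gamma .
\end{equation}
Fix such a $t$ with $\kappa(t)<\infty$. Consider a run and put $F^\star=\lim F(z_i)$. If $F(z_i)=F^\star$ for some $i$, the run is eventually constant by \eqref{eq:step}.

Otherwise $F(\hat z_i)$ tends to $F^\star$ strictly from above. By (S2), $m$ is defined and monotone on some interval $(F^\star,F^\star+\eta)$. It is positive almost everywhere by Lemma~\ref{lem:count}(ii), and $m(F(\hat z_i))\le M_1\delta_i\to0$. So $m$ is nondecreasing on this interval. For large $i$, it follows that $(F^\star,F(\hat z_i)]\subset V(\gamma)$ for every $\gamma>M_1\delta_i$. By \eqref{eq:quad},
\[
F(z_{i+1})-F^\star\le F(\hat z_i)-F^\star\le\Lambda M_1^2\big(F(z_i)-F(z_{i+1})\big).
\]
Thus $F(z_i)-F^\star$ decays geometrically. So does $\delta_i$, and by \eqref{eq:step} so do the steps.
\end{proof}

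The same argument gives $m(r)\ge\sqrt{(r-F^\star)/\Lambda}$ for $r$ just above $F^\star$. This is the KL inequality with exponent $1/2$.

\begin{thm}[Linear convergence and smoothed complexity]\label{thm:rate}
Let $n\ge2$, and let $X,Y\subset\R^n$ be nonempty closed semi-algebraic sets.
\begin{enumerate}
\item[(i)] For almost every rotation $R$ and translation $b$, every bounded sequence \eqref{eq:ap} for $X$ and $RY+b$ converges linearly to a pair of mutual projections.
\item[(ii)] If $X$ and $Y$ lie in the unit ball and have complexity at most $D$, then in model (R)
\[
\E\,T_\eps\le C(n,D)\,\sigma^{-2}\log^2(2/\eps)\qquad\text{for all }\sigma,\eps\in(0,1].
\]
\item[(iii)] For $X=Y=[-1,1]\times\{0\}\subset\R^2$, $\sigma\le1/4$ and $\eps\le\sigma^{16}$, we have
\[
\E\,T_\eps\ge c\,\sigma^{-2}\log^2(1/\eps)
\]
with an absolute constant $c>0$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) The rotations in model (R) fill a neighborhood of the identity, and finitely many translates of this neighborhood cover the rotation group. Apply Lemma~\ref{lem:linear} to the corresponding rotated copies of $Y$, after truncating and rescaling as in the proof of Theorem~\ref{thm:conv}.

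(ii) An iteration that decreases $F$ by more than $\eps$ contains a half-step with $\delta_i>\sqrt{\eps/2}$. By Lemma~\ref{lem:count}(i),
\begin{equation}\label{eq:T}
T_\eps\le C\sum_{\gamma}\big(1+\gamma^{-2}|V(M_1\gamma)|\big),
\end{equation}
where $\gamma$ ranges over the powers of two between $\sqrt{\eps/2}$ and $C$. There are at most $C\log(2/\eps)$ terms. Those with $M_1\gamma>1$ are bounded by $C$. By Lemma~\ref{lem:expected}, each of the others has expectation at most $C\sigma^{-2}\log(2/\eps)$.

(iii) Here $t=(b_1,b_2,\alpha)$, and $R$ is the rotation by $\theta=2\arctan\alpha$. Suppose that $\eps^{1/8}\le\alpha\le\sigma$ and $|b_2|\le\alpha/4$. Then $\sin\theta\ge\alpha$ and $\cos\theta\ge e^{-3\alpha^2}$. The two segments cross at a point $o$ within $1/2$ of both midpoints.

Start on the moved segment at distance $1/2$ from $o$. Each projection multiplies the distance to $o$ by $\cos\theta$, so $F(x_k,y_k)=\frac14\sin^2\theta\cos^{4k-2}\theta$. Therefore
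\[
F(x_k,y_k)-F(x_{k+1},y_{k+1})\ge\tfrac14\alpha^4e^{-12k\alpha^2}.
\]
This exceeds $\eps$ for all $k\le\log(1/\eps)/(48\alpha^2)$. The event $|b_2|\le\alpha/4$ has probability $\alpha/(4\sigma)$, and so
\[
\E\,T_\eps\ge\int_{\eps^{1/8}}^{\sigma}\frac{c\log(1/\eps)}{\alpha^2}\cdot\frac{\alpha}{4\sigma}\cdot\frac{d\alpha}{2\sigma}\ge\frac c{\sigma^2}\log^2\frac1\eps .
\]
The last step uses $\sigma\ge\eps^{1/16}$.
\end{proof}

The same lemmas give a generic answer to the question of \cite{ZL} about alternating minimization. The subproblems need not be convex or have unique solutions.

\begin{thm}[Alternating minimization]\label{thm:am}
Let $F=g(z)-\langle t,z\rangle$ satisfy Assumption~\ref{as}. For almost every $t\in[-1,1]^d$, every run converges linearly to a point at which each block is a global minimizer given the other. Moreover,
\[
\E\,T_\eps\le C\sigma^{-1}\log(2/\eps)\qquad\text{for all }\sigma,\eps\in(0,1].
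\]
\end{thm}

\begin{proof}
Linear convergence is Lemma~\ref{lem:linear}, and block optimality passes to the limit by continuity. Inequality \eqref{eq:T} holds in model (L) as well. By Lemma~\ref{lem:expected}, each of its terms has expectation at most $C/\sigma$.
\end{proof}

\section{Convergence of the method for designing structured tight frames}\label{sec:frames}

A matrix $\Phi\in\R^{N\times L}$ is an $a$-tight frame if $\Phi\Phi^{\mathrm T}=aI$. Tropp et al.\ \cite{TDHS} search for tight frames with additional structure by alternating projections in the Frobenius norm.

\subsection{General structural constraints}

Let $X$ be the set of $a$-tight frames, and let $Y$ be any nonempty closed semi-algebraic set of matrices. Examples are constraints on column norms, peak-to-average power ratio or sparsity. Since $X$ is compact, every sequence \eqref{eq:ap} is bounded. Theorem~\ref{thm:conv} therefore gives convergence from every initialization after almost every translation of $Y$, with no separate analysis of the constraint.

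\subsection{Equiangular tight frames}

For equiangular frames it is more natural to perturb the bounds on the inner products. Let $L>N$, $a=L/N$ and $\xi=\sqrt{(L-N)/(N(L-1))}$. The algorithm of \cite{TDHS} alternates between two sets of symmetric $L\times L$ matrices:
\[
\mathcal G=\{G: G^2=aG,\ \operatorname{rank}G=N\},\qquad
\mathcal H=\{H: H_{ii}=1,\ |H_{ij}|\le\xi\text{ for }i\ne j\}.
\]
Zhu and Li \cite{ZL} proved convergence provided that some iterate satisfies $\|G_k-H_k\|_F^2<L^2/(2N^2)$. That condition keeps the $N$-th and $(N+1)$-th eigenvalues of $H_k$ apart. We do without it by replacing $\mathcal H$ with
\[
\mathcal H_t=\{H: H_{ii}=1+t_{ii},\ |H_{ij}|\le(1+t_{ij})\,\xi\text{ for }i\ne j\},\qquad t_{ij}=t_{ji}.
\]

\begin{thm}\label{thm:etf}
Let $0<\sigma\le1/2$, and let $t_{ij}$, $i\le j$, be independent and uniform on $[-\sigma,\sigma]$. Almost surely, every sequence $(G_k,H_k)$ of alternating projections between $\mathcal G$ and $\mathcal H_t$ converges to a pair of mutual projections. For $0<p<1$, with probability at least $1-p$ all these sequences have length at most $C(N,L)/(\sigma p)$.
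\end{thm}

\begin{proof}
Let $X=\mathcal G$, and let $Y$ be the set of symmetric matrices $U$ with $U_{ii}=1$ and $|U_{ij}|\le1$. Put $\Xi_{ii}=1+t_{ii}$ and $\Xi_{ij}=(1+t_{ij})\xi$ for $i\ne j$. With $\circ$ denoting the entrywise product, $U\mapsto\Xi\circ U$ maps $Y$ bijectively onto $\mathcal H_t$. The sequences in the statement are thus the runs of
\[
F(G,U,t)=\|G-\Xi\circ U\|_F^2,\qquad H_k=\Xi\circ U_k .
\]
This function satisfies Assumption~\ref{as} with constants depending only on $N$ and $L$. By Lemma~\ref{lem:kappa}, it suffices to bound the length of every run by $C\kappa(t)$.

Since $\mathcal H_t$ is convex and $H_k$ is the projection of $G_k$,
\[
\|H_k-H_{k-1}\|_F^2\le\|G_k-H_{k-1}\|_F^2-\|G_k-H_k\|_F^2=\delta_{2k-1}^2 .
\]
By Lemma~\ref{lem:count}(iii), $\{H_k\}$ has length at most $C$. So does $\{U_k\}$, because the entries of $\Xi$ are at least $\xi/2$.

Put $E=G-\Xi\circ U$. Then $\partial_{t_{ii}}F=-2E_{ii}U_{ii}$, and $\partial_{t_{ij}}F=-4\xi E_{ij}U_{ij}$ for $i<j$. By Lemmas~\ref{lem:var} and~\ref{lem:count}(iii), the bounded sequence $S_k=(G_k-H_k)\circ U_k$ has length at most $C\kappa(t)$.

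The projection onto $\mathcal H_t$ resets the diagonal and clips the other entries. Hence $U_k$ equals $\pm1$ at every entry where $G_k$ and $H_k$ differ. It follows that
\[
G_k=H_k+S_k\circ U_k,
\]
so $\{G_k\}$ has length at most $C\kappa(t)$. The limit is a pair of mutual projections by continuity.
\end{proof}

\section{Conclusion}

For semi-algebraic sets, the three-point and local contraction hypotheses can be dropped outside a null set of translations. Outside a null set of rigid motions the convergence is linear. The smoothed number of iterations is $O(\sigma^{-2}\log^2(1/\eps))$, and this order is attained in the plane.

Three questions are left open. We have not estimated how $C(n,D)$ grows, so our bounds do not claim polynomial dependence on the dimension. Theorem~\ref{thm:etf} does not cover the unperturbed set $\mathcal H$, and Remark~\ref{rem:cycle} shows that a proof for it must use more than semi-algebraicity. Finally, Lemma~\ref{lem:shadow} relies on having only two blocks, and we do not know whether Theorem~\ref{thm:am} extends to three.

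\end{document}
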